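# Bayesian Optimization with Continuous Context: Optimal Regret for Every Context Distribution and Noise Level

Claude

*Autonomous unpublished manuscript*

## Abstract

We study the sequential maximization of a black-box function averaged over a context that the learner observes but cannot control, and whose distribution is unknown. Existing guarantees for this problem deteriorate with the dimension of the context. For Matérn kernels, we determine the minimax regret up to logarithmic factors for every context distribution other than a point mass and every noise level, including zero. The answer is an explicit formula in the masses of dyadic cubes, and one algorithm attains it without knowing the distribution. The formula shows that a spread-out context helps: a distribution of intrinsic dimension $m$ raises the effective smoothness from $\nu$ to $\nu+m/2$. With exact evaluations and $d_x$ inputs, the regret is of order $\sqrt T$ if and only if $2\nu+m\ge d_x$. At constant noise we also determine the minimax regret when the context is hidden and when the learner chooses it. The three problems are governed by the $L^1$, $L^2$ and $L^\infty$ versions of one formula, and their exponents can all differ.

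## 1 INTRODUCTION

In many applications of Bayesian Optimization (BO), the outcome of an experiment depends on an input $x\in\mathbb R^{d_x}$ chosen by the learner and on a context $c\in\mathbb R^{d_c}$ drawn by the environment. The goal is to solve
$$\max_{x\in\mathcal X}F(x),\qquad F(x):=\mathbb E_{c\sim P}[f(x,c)].$$
In the data-driven setting, both $f$ and $P$ are unknown, and each context is revealed after the input has been chosen.

Micheli et al. (2025) treat this problem by averaging an upper confidence bound (UCB) over past contexts and subtracting a Wasserstein penalty. Their regret bound is $\tilde O(\gamma_T\sqrt T)$ plus a term involving the covering number of the UCB functions. Here $\gamma_T$ is the maximum information gain on the joint space, of dimension $d=d_x+d_c$. For a Matérn kernel of smoothness $\nu$, the estimate $\gamma_T=\tilde O(T^{d/(2\nu+d)})$ (Vakili et al., 2021) leaves this bound vacuous when $d\ge2\nu$. They ask whether the dependence on these two quantities is fundamental.

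Part of the dependence is easy to remove. The function $F$ lies in the Matérn space on $\mathcal X$, so a learner can discard the context and treat its effect as noise. A near-optimal BO algorithm (Li and Scarlett, 2022) then has regret $\tilde O(T^{(\nu+d_x)/(2\nu+d_x)})$. This leaves open what the right rate is, how it depends on $P$, and whether looking at the context is worth anything.

We answer these questions. Our contributions are the following.

- We define an explicit **context modulus** $\omega_T(P)$ and give an algorithm with regret $\tilde O(T\omega_T(P)+B\sqrt T)$, where $B$ bounds the norm of $f$. The guarantee holds for every $P$, every $\nu>0$ and every noise level, with constants independent of $P$.
- We prove a matching lower bound for each $P$. The first term is necessary even if $P$ is known. The second is necessary if $P$ is known only up to a factor of two and is not a point mass.
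- For $B=1$, noise level $R\le1$ and a non-degenerate distribution of dimension $m$, we obtain the minimax regret
$$\tilde\Theta\Big(R^{\frac{2\bar\nu}{2\bar\nu+d_x}}\,T^{\frac{\bar\nu+d_x}{2\bar\nu+d_x}}+T^{1-\bar\nu/d_x}+\sqrt T\Big),\qquad\bar\nu=\nu+\frac m2 .$$
For $m>0$ this is polynomially smaller than both bounds above.
- At constant noise, we determine the minimax regret for every $P$ with hidden, observed and chosen contexts, and exhibit polynomial gaps between all three.

Section 2 discusses earlier work and Section 3 sets up the problem. Section 4 presents the algorithm and the results, Section 5 works out examples, and Section 6 concludes. The proofs are in the Appendix.

## 2 RELATED WORK

Kirschner and Krause (2019) studied kernel bandits with a known context distribution, with the realized context either hidden or observed. Kirschner et al. (2020) introduced distributionally robust BO and its data-driven variant. Continuous contexts were handled by Huang et al. (2024) through density estimation and by Micheli et al. (2025) through Wasserstein balls. Ramazyan and Derkach (2026) report an $O(\gamma_T\sqrt T)$ bound for an ensemble method. Toscano-Palmerin and Frazier (2022) consider a learner who chooses the context. None of these works gives a matching lower bound or identifies how the optimal rate depends on $P$.

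Without context, the minimax exponent under constant noise is $(\nu+d_x)/(2\nu+d_x)$ (Scarlett et al., 2017; Li and Scarlett, 2022). The noise-free case is treated by Bull (2011) and Iwazaki and Takeno (2025). Our lower bounds use the hidden-bump method of Bull and of Scarlett et al., with bumps shaped to fit $P$. The modulus is in the spirit of Donoho and Liu (1991).

For Lebesgue measure, the smoothing effect of integration is known from the theory of parametric integration (Heinrich and Sindambiwe, 1999; Heinrich, 2023). There the measure is known, evaluations are exact, and the algorithm chooses both arguments of $f$. Learned control variates are optimal for a single integral across noise levels (Cai et al., 2023; Blanchet et al., 2023). Verma and Hanawal (2021) use given control variates in finite-armed bandits.

Our algorithm borrows local polynomial approximation (used in BO by Lee et al., 2022), barycentric spanners (Awerbuch and Kleinberg, 2008), passive-aggressive regression (Crammer et al., 2006), and the learn-and-test loop of collaborative learning (Blum et al., 2017). The new ingredients are a data-driven partition that assigns an input resolution to each context, and a multiscale test that controls the effect of rarely seen contexts.

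## 3 PROBLEM FORMULATION

Let $\mathcal X=[0,1]^{d_x}$ and $\mathcal C=[0,1]^{d_c}$, and fix a horizon $T\ge2$. In round $t$ the learner picks $x_t\in\mathcal X$. It then sees a fresh independent context $c_t\sim P$ and the value $y_t=f(x_t,c_t)+\eta_t$. Conditionally on everything that precedes it, $\eta_t$ is centered and $R$-sub-Gaussian, where $R\ge0$ is known. The Borel probability measure $P$ on $\mathcal C$ is arbitrary.

### 3.1 Objective and Regret

Write $F^*=\max_xF(x)$. We use the **cumulative expected regret** of Micheli et al. (2025),
$$R_T=\sum_{t=1}^T\big(F^*-F(x_t)\big).$$
The difficulty of a particular distribution is measured by the **local minimax regret**
$$\mathfrak R_T(P)=\inf_{\text{algorithms}}\ \sup_{P/2\le P'\le2P}\ \sup_{\|f\|\le B}\ \mathbb E_{f,P'}[R_T],$$
with independent $\mathcal N(0,R^2)$ noise. The algorithms in this infimum may be tailored to $P$.

### 3.2 Regularity Assumptions and Surrogate Model

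Let $k$ be a Matérn kernel on $\mathcal X\times\mathcal C$ with smoothness $\nu>0$ and $k(z,z)=1$. We write $\|\cdot\|$ for the norm of its reproducing kernel Hilbert space (RKHS), and assume $\|f\|\le B$ for a known $B>0$. Put $s=\nu+d/2$. Unless stated otherwise, $\lesssim$ and $\asymp$ hide constants depending only on $k,d_x,d_c$. A tilde also hides logarithmic factors.

For $\ell\ge0$, partition each of $\mathcal X$ and $\mathcal C$ into dyadic cubes of side $2^{-\ell}$, called **cells of level $\ell$**. Given a budget $n\ge1$, set
$$B_\ell=B\,2^{-\nu\ell},\qquad n_\ell=n\,2^{-d_x\ell}.$$

Let $D$ be the dimension of the space of polynomials in $x$ of degree less than $s$, and let $\mathcal A\subset\mathcal X$ be finite. In each input cell meeting $\mathcal A$, consider the monomial vectors of the points of $\mathcal A$ in that cell. Choose among them a basis of their span of maximal volume. The corresponding points, at most $D$ of them, are the **nodes** of the cell.

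For $x\in\mathcal A$, let $N_\ell(x)$ be the nodes of its level-$\ell$ cell. By Cramer's rule there are weights $\alpha_{\ell,u}(x)\in[-1,1]$ such that $\phi(x)=\sum_{u\in N_\ell(x)}\alpha_{\ell,u}(x)\phi(u)$ for all polynomials $\phi$ of degree less than $s$.

**Lemma 1 (Interpolation).** *Let $\|r\|\le B$ and $x\in\mathcal A$, and define*
$$\epsilon_\ell(c)=\Big|r(x,c)-\sum_{u\in N_\ell(x)}\alpha_{\ell,u}(x)\,r(u,c)\Big|.$$
*For every Borel set $E\subset\mathcal C$,*
$$\int_E\epsilon_\ell\,dP\lesssim B_\ell\Big(\sum_JP(E\cap J)^2\Big)^{1/2},$$
*where $J$ ranges over the context cells of level $\ell$.*

Our surrogate is trained on $N$ observations $(z_i,y_i)$, with $z_i=(x_i,c_i)$ and a tolerance $\rho\ge0$. Starting from $g_1=0$, let
$$\Delta_i=y_i-g_i(z_i),\qquad g_{i+1}=g_i+\operatorname{sign}(\Delta_i)(|\Delta_i|-\rho)_+\,k(\cdot,z_i),\qquad g=\frac1N\sum_{i=1}^Ng_i.\tag{1}$$
Its error in excess of the noise is
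$$\mathcal L(x)=\int\big(|f(x,c)-g(x,c)|-2\rho\big)_+^2\,dP(c).$$

**Lemma 2 (Surrogate).** *Suppose $|\eta_i|\le\rho$ for all $i$, and the $x_i$ are drawn independently from a distribution $\pi$. Then $\|f-g\|\le B$. For any $\Lambda\ge2$, with probability at least $1-e^{-\Lambda/2}$,*
$$\mathbb E_{x\sim\pi}\mathcal L(x)\le2B^2\Lambda/N.$$

### 3.3 The Context Modulus

Let $p_J=P(J)$, where $J$ ranges over the context cells of level $\ell$. Define
$$V_\ell=\sum_Jp_J\min\Big\{B_\ell^2p_J,\ \frac{R^2}{n_\ell}\Big\},$$
$$S_\ell=B_\ell^2\max\Big\{\sum_J\mu_J^2:\ 0\le\mu_J\le p_J,\ \sum_J\mu_J\le\frac1{n_\ell}\Big\},$$
$$\omega_n(P)=\sup_{\ell\ge0}\sqrt{\max\{V_\ell,S_\ell\}}.\tag{2}$$

To interpret these quantities, consider a perturbation of $f$ of width $2^{-\ell}$ in $x$. The norm constraint allows heights $a_J$ over the context cells with $\sum_Ja_J^2\lesssim B_\ell^2$, and a typical input cell receives $n_\ell$ queries. Such a perturbation can move $F$ by about $\sqrt{V_\ell}$ while staying hidden in the noise. It can move $F$ by about $\sqrt{S_\ell}$ while occupying contexts too rare to be drawn.

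The maximum in $S_\ell$ is reached by filling the heaviest cells first. Once $n_\ell\le1$, we have $V_\ell\le S_\ell=B_\ell^2\sum_Jp_J^2$, which decreases in $\ell$. So (2) only involves the levels up to the first one with $n_\ell\le1$.

## 4 OPTIMAL BAYESIAN OPTIMIZATION WITH CONTINUOUS CONTEXT

We first treat the **data-driven** setting, in which $P$ is unknown and the context is observed. We then compare it with the settings in which the context is **hidden** or **chosen**.

### 4.1 The Data-Driven Setting

The algorithm estimates $F$ as the mean of the surrogate $g$ plus the mean of the residual $f-g$. By Lemma 1, interpolation errors average out over many light context cells, but not over a heavy one. We therefore estimate the residual at a fine input resolution for heavy contexts and at a coarse one for the rest.

Let $n$ be a power of $2^{d_x}$, and let $\hat P$ be an empirical context distribution. Call a level-$\ell$ cell $J$ **heavy** if
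$$\hat P(J)>\max\Big\{\frac{R^2}{B_\ell^2n_\ell},\ \frac1n\Big\}.$$
Let $H_\ell$ be the union of these cells, and put $H_{-1}=\mathcal C$. The threshold is nondecreasing in $\ell$, so $H_\ell\subset H_{\ell-1}$. Let $L\ge0$ be the first level with $\hat P(H_L)\le1/n_L$. Then $n_L\ge1$, and the **strata**
$$\mathcal C_\ell=H_{\ell-1}\setminus H_\ell\quad(0\le\ell<L),\qquad\mathcal C_L=H_{L-1}\tag{3}$$
partition $\mathcal C$. Set $W=\omega_n(\hat P)+(B+R)/\sqrt n$.

**Lemma 3 (Strata).** *Suppose that all cells $J$ of all levels with $n_\ell\ge1$ satisfy*
$$P(J)\le2\hat P(J)+1/n,\qquad\hat P(J)\le2P(J)+1/n.\tag{4}$$
*Then $W\asymp\omega_n(P)+(B+R)/\sqrt n$, and for every $\ell\le L$,*
$$B_\ell\Big(\sum_JP(\mathcal C_\ell\cap J)^2\Big)^{1/2}\lesssim W,\qquad R\Big(\sqrt{\frac{P(\mathcal C_\ell)}{n_\ell}}+\frac1{n_\ell}\Big)\lesssim W.\tag{5}$$

Fix $\delta\in(0,1/2]$ and a sufficiently large constant $K_0$ depending only on $k,d_x,d_c$. The parameters of the algorithm are
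$$\Lambda=\lceil K_0\log(T/\delta)\rceil,\qquad\rho=R\sqrt{2\Lambda},\qquad\tau_\ell=3\rho+B\,2^{-d_x\ell/2}.$$
Let $\mathcal G\subset\mathcal X$ be a grid of mesh $T^{-1/\min\{\nu,1/2\}}$.

**Algorithm 1 (Stratified elimination with a tested surrogate).** Start from $\mathcal A=\mathcal G$. Run the following phase for $n=1,2^{d_x},2^{2d_x},\dots$, stopping after $T$ rounds in total.

1. **Stratify.** Query any point of $\mathcal A$ for $n\Lambda$ rounds. From the empirical distribution $\hat P$ of these contexts, compute $W$ and the strata (3). Compute the nodes of $\mathcal A$ and set $U=\mathcal A$.
2. **Estimate.** Repeat the following $\Lambda$ times, or until $U$ is empty.
   - **(a) Learn.** Train a new surrogate $g$ by (1) for $N=n\Lambda^3$ rounds. To form each query, draw $x\in U$, then $\ell\in\{0,\dots,L\}$, then $u\in N_\ell(x)$, each uniformly, and query $u$.
   - **(b) Test.** For each $\ell\le L$ and each level-$\ell$ node $u$, query $u$ for a batch of $n_\ell\Lambda$ rounds. The batch *passes* if all its observations satisfy $|y-g(u,c)|\le\tau_\ell$. Let $Z_{\ell,u}$ be the batch mean of $\mathbf 1\{c\in\mathcal C_\ell\}(y-g(u,c))$. Let $\hat G(x)$ be the mean of $g(x,c)$ over the contexts of the first level-0 batch.
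   - **(c) Accept.** Remove from $U$ each $x$ whose batches $(\ell,u)$, for $\ell\le L$ and $u\in N_\ell(x)$, have all passed. For such $x$ record
   $$\hat F(x)=\hat G(x)+\sum_{\ell\le L}\ \sum_{u\in N_\ell(x)}\alpha_{\ell,u}(x)Z_{\ell,u}.$$
3. **Eliminate.** If $U$ is empty, keep in $\mathcal A$ only the points with $\hat F(x)\ge\max_{\mathcal A}\hat F-2\Lambda^2W$.

For a fixed kernel and fixed dimensions, the running time is polynomial in $T$ and $\log(1/\delta)$.

The test is needed because Lemma 2 controls the surrogate only on average over inputs. The thresholds $\tau_\ell$ are large enough that half of $U$ is accepted in expectation at each repetition. They are small enough that acceptance at all levels certifies $\hat F(x)$, including the contribution of contexts that were never seen near $x$.

**Theorem 4 (Instantaneous expected regret).** *With probability at least $1-\delta$, the following holds for every completed phase. If its parameter is $n$, then every $x\in\mathcal A$ is accepted with $|\hat F(x)-F(x)|\le\Lambda^2W$, and every query $x_t$ of the next phase satisfies*
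$$F^*-F(x_t)\lesssim\Lambda^2\Big(\omega_n(P)+\frac{B+R}{\sqrt n}\Big).$$

**Theorem 5 (Cumulative expected regret).** *For every $P$, every $R\ge0$ and every $f$ with $\|f\|\le B$, Algorithm 1 satisfies, with probability at least $1-\delta$,*
$$R_T\lesssim\big(T\omega_T(P)+B\sqrt T\big)\log^7(T/\delta).$$

Both terms are necessary. Let $\varsigma(P)=\max_j\mathbb E_P|c^j-\mathbb E_Pc^j|$, where $c^j$ is the $j$-th coordinate of $c$. This is positive unless $P$ is a point mass.

**Theorem 6 (Lower bounds).** *Fix any $P$, and let the noise be independent $\mathcal N(0,R^2)$ with $R\ge0$.*

*(i) For every algorithm, even one that knows $P$, some $f$ with $\|f\|\le B$ has $\mathbb E[R_T]\gtrsim T\omega_T(P)$.*

*(ii) $\mathfrak R_T(P)\gtrsim\varsigma(P)B\sqrt T$.*

**Corollary 7 (Minimax regret).** *For all $P,R,B$ and $T\ge2$,*
$$T\omega_T(P)+\varsigma(P)B\sqrt T\ \lesssim\ \mathfrak R_T(P)\ \lesssim\ \big(T\omega_T(P)+B\sqrt T\big)\log^7T.$$

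Say that $P$ has **dimension $m$** if there is a constant $K_P$ such that, at every level $\ell$, at most $K_P2^{m\ell}$ cells have positive mass and each has mass at most $K_P2^{-m\ell}$. Any bounded density gives $m=d_c$. A bounded density on a compact smooth $m$-dimensional submanifold gives dimension $m$.

**Corollary 8 (Regret order).** *Let $P$ have dimension $m$ and not be a point mass. Let $B=1$ and $\bar\nu=\nu+m/2$. Uniformly in $0\le R\le1$, with constants that may depend on $P$,*
$$\mathfrak R_T(P)=\tilde\Theta\Big(R^{\frac{2\bar\nu}{2\bar\nu+d_x}}\,T^{\frac{\bar\nu+d_x}{2\bar\nu+d_x}}+T^{1-\bar\nu/d_x}+\sqrt T\Big).$$
*In particular, for $R=0$ it is $\tilde\Theta(\sqrt T)$ if and only if $2\nu+m\ge d_x$.*

Thus neither the covering number nor the joint information gain governs the problem. For one and the same kernel and domain, a larger intrinsic dimension gives a smaller exponent under constant noise.

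### 4.2 Hidden, Observed and Chosen Contexts

Now let $P$ be known and let the noise be $\mathcal N(0,B^2)$, so that $R=B$. We compare three settings, all with the same regret $R_T$:

- $q=1$: the context is drawn from $P$ and never revealed.
- $q=2$: the context is drawn from $P$ and revealed after the query.
- $q=\infty$: the learner chooses $c_t$ together with $x_t$.

For a nonnegative vector $a$ indexed by the context cells of level $\ell$, write $\|a\|_{P,q}=(\sum_Jp_Ja_J^q)^{1/q}$ and $\|a\|_{P,\infty}=\max_Ja_J$. Define
$$\omega_n^{(q)}(P)=\sup_{\ell\ge0}\ \max_{a\ge0}\Big\{\sum_Jp_Ja_J:\ \sum_Ja_J^2\le B_\ell^2,\ \ \|a\|_{P,q}\le\frac B{\sqrt{n_\ell}}\Big\}.\tag{6}$$

**Theorem 9 (Value of the context).** *For each $q\in\{1,2,\infty\}$ and every $P$, the minimax expected regret over $\|f\|\le B$ in setting $q$ is $\tilde\Theta\big(T\omega_T^{(q)}(P)\big)$, with constants independent of $P$.*

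## 5 EXAMPLES

In this section $B=1$, and $R=1$ unless stated otherwise. The calculations are in Appendix B.5.

**Bounded densities.** Take $\nu=5/2$ and $d_x=d_c=3$. The bound $\gamma_T\sqrt T$ has exponent $23/22$, and the standard bound after discarding the context has exponent $11/16$. By Corollary 8, the optimal exponent is $7/11$, and it drops to $1/2$ when $R=0$.

**An atom.** Clipping a continuous variable to an interval, as in the experiments of Micheli et al. (2025), creates atoms. Let $P=(1-\varepsilon)P_0+\varepsilon\delta_{c_0}$, where $P_0$ has a bounded density and $\varepsilon\le1/2$. With $\bar\nu=\nu+d_c/2$, uniformly in $\varepsilon$,
$$\mathfrak R_T(P)=\tilde\Theta\Big(T^{\frac{\bar\nu+d_x}{2\bar\nu+d_x}}+(\varepsilon T)^{\frac{\nu+d_x}{2\nu+d_x}}\Big).\tag{7}$$
The atom costs as much as a context-free problem with horizon $\varepsilon T$.

**A Beta distribution.** Let $d_c=1$, and let $P$ have density $\theta c^{\theta-1}$ with $0<\theta<1/2$. In setting $q$, the minimax regret is $\tilde\Theta(T^{1-\xi_q})$, where
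$$\xi_q=\min\Big\{\frac{\nu+\theta}{2\nu+d_x+2\theta/q},\ \frac{\nu+1/2}{2\nu+d_x+1}\Big\}.\tag{8}$$
Since $\xi_1<\xi_2$, every algorithm that ignores the realized contexts is polynomially suboptimal, even if it knows $P$. Choosing the context brings a further polynomial gain exactly when $\theta<d_x/(2\nu+2d_x+1)$.

## 6 CONCLUSIONS AND FUTURE WORK

We have characterized the regret of data-driven BO with Matérn kernels for every non-degenerate context distribution and every noise level. It is determined by how the distribution concentrates across scales. Not knowing the distribution costs only an additive $B\sqrt T$ and logarithmic factors.

Algorithm 1 is designed for the proof. Its logarithmic overhead and dimension-dependent constants are large, and we have not tested it numerically. A practical acquisition function with the same guarantee would be valuable. It also remains to extend Theorem 9 to vanishing noise, and to find the rates below $\sqrt T$ that may be possible when $P$ is known exactly.

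## References

- B. Awerbuch and R. Kleinberg. Online linear optimization and adaptive routing. *J. Comput. Syst. Sci.*, 2008.
- J. Blanchet, H. Chen, Y. Lu, and L. Ying. When can regression-adjusted control variates help? Rare events, Sobolev embedding and minimax optimality. arXiv:2305.16527, 2023.
- A. Blum, N. Haghtalab, A. Procaccia, and M. Qiao. Collaborative PAC learning. *NeurIPS*, 2017.
- A. Bull. Convergence rates of efficient global optimization algorithms. *JMLR*, 2011.
- X. Cai, C. T. Lam, and J. Scarlett. On average-case error bounds for kernel-based Bayesian quadrature. *TMLR*, 2023.
- K. Crammer, O. Dekel, J. Keshet, S. Shalev-Shwartz, and Y. Singer. Online passive-aggressive algorithms. *JMLR*, 2006.
- D. Donoho and R. Liu. Geometrizing rates of convergence, II. *Ann. Statist.*, 1991.
- T. Dupont and R. Scott. Polynomial approximation of functions in Sobolev spaces. *Math. Comp.*, 1980.
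- D. Freedman. On tail probabilities for martingales. *Ann. Probab.*, 1975.
- S. Heinrich. Randomized complexity of parametric integration and the role of adaption II. Sobolev spaces. arXiv:2306.13499, 2023.
- S. Heinrich and E. Sindambiwe. Monte Carlo complexity of parametric integration. *J. Complexity*, 1999.
- X. Huang, L. Song, K. Xue, and C. Qian. Stochastic Bayesian optimization with unknown continuous context distribution via kernel density estimation. *AAAI*, 2024.
- S. Iwazaki and S. Takeno. Improved regret analysis in Gaussian process bandits: Optimality for noiseless reward, RKHS norm, and non-stationary variance. arXiv:2502.06363, 2025.
- J. Kirschner, I. Bogunovic, S. Jegelka, and A. Krause. Distributionally robust Bayesian optimization. *AISTATS*, 2020.
- J. Kirschner and A. Krause. Stochastic bandits with context distributions. *NeurIPS*, 2019.
- M. Lee, S. Shekhar, and T. Javidi. Multi-scale zero-order optimization of smooth functions in an RKHS. *ISIT*, 2022.
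- Z. Li and J. Scarlett. Gaussian process bandit optimization with few batches. *AISTATS*, 2022.
- F. Micheli, E. C. Balta, A. Tsiamis, and J. Lygeros. Wasserstein distributionally robust Bayesian optimization with continuous context. arXiv:2503.20341, 2025.
- T. Ramazyan and D. Derkach. Ensemble distributionally robust Bayesian optimisation. arXiv:2605.07565, 2026.
- J. Scarlett, I. Bogunovic, and V. Cevher. Lower bounds on regret for noisy Gaussian process bandit optimization. *COLT*, 2017.
- S. Toscano-Palmerin and P. Frazier. Bayesian optimization with expensive integrands. *SIAM J. Optim.*, 2022.
- S. Vakili, K. Khezeli, and V. Picheny. On information gain and regret bounds in Gaussian process bandits. *AISTATS*, 2021.
- A. Verma and M. K. Hanawal. Stochastic multi-armed bandits with control variates. *NeurIPS*, 2021.
- H. Wendland. *Scattered Data Approximation*. Cambridge University Press, 2005.

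# Supplementary Materials

## A BACKGROUND ON MATÉRN SPACES AND CONCENTRATION

**Sobolev spaces.** The RKHS of $k$ consists of the restrictions to $[0,1]^d$ of functions in $H^s(\mathbb R^d)$, and its norm is equivalent to the restriction norm (Wendland, 2005, Chapter 10). Its elements satisfy $\sup|r|\le\|r\|$. By Sobolev embedding they are Hölder of order $\min\{\nu,1/2\}$ with constant $\lesssim\|r\|$. Hence
$$F^*-\max_{\mathcal G}F\lesssim B/T.\tag{9}$$

Let $|r|_{s,\Omega}$ be the order-$s$ Sobolev seminorm on a cube $\Omega$, in the Slobodeckij sense when $s$ is not an integer. If $\Omega$ has side $h$, there is a polynomial $\phi$ of degree less than $s$ with
$$\sup_\Omega|r-\phi|\lesssim h^\nu|r|_{s,\Omega}.\tag{10}$$
On the unit cube this is the Bramble–Hilbert lemma (Dupont and Scott, 1980, including fractional orders) combined with Sobolev embedding. The general case follows by scaling. Squared seminorms are superadditive, so $\sum_\Omega|r|_{s,\Omega}^2\lesssim\|r\|^2$ for cubes in $[0,1]^d$ with disjoint interiors.

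**Concentration.** Let $X_1,\dots,X_N$ be adapted, with conditional means $\bar X_i$. If $0\le X_i\le M$, each of the inequalities
$$\sum_i\bar X_i\le2\sum_iX_i+2M\lambda,\qquad\sum_iX_i\le2\sum_i\bar X_i+M\lambda\tag{11}$$
holds with probability at least $1-e^{-\lambda}$. This follows from Markov's inequality, because the conditional means of $e^{-X_i/M}$ and $e^{X_i/M}$ are at most $e^{-\bar X_i/(2M)}$ and $e^{2\bar X_i/M}$.

If instead $|X_i|\le M$ and the conditional second moments are at most $\sigma^2$, the inequality of Freedman (1975) gives, with probability at least $1-2e^{-\lambda}$,
$$\Big|\frac1N\sum_i(X_i-\bar X_i)\Big|\le\sigma\sqrt{\frac{2\lambda}N}+\frac{2M\lambda}N.\tag{12}$$

## B MAIN PROOFS

### B.1 Supporting lemmas

**Proof of Lemma 1.** Let $Q$ be the level-$\ell$ cell of $x$, and let $\phi_J$ be the polynomial in (10) for $Q\times J$. For fixed $c$, the weights reproduce $\phi_J(\cdot,c)$ exactly. So for $c\in J$,
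$$\epsilon_\ell(c)\le(D+1)\sup_{Q\times J}|r-\phi_J|\lesssim2^{-\nu\ell}|r|_{s,Q\times J}.$$
The squares of these bounds sum over $J$ to $\lesssim B_\ell^2$. Integrate over $E$ and apply Cauchy–Schwarz. ∎

**Proof of Lemma 2.** Since $k(z_i,z_i)=1$, the function $g_{i+1}$ is the projection of $g_i$ onto the closed convex set $\{g':|y_i-g'(z_i)|\le\rho\}$. This set contains $f$, so
$$\|f-g_{i+1}\|^2\le\|f-g_i\|^2-(|\Delta_i|-\rho)_+^2.$$
Thus $\|f-g_i\|\le B$ for all $i$, and $\|f-g\|\le B$.

The variables $X_i=(|(f-g_i)(z_i)|-2\rho)_+^2$ lie in $[0,B^2]$ and are at most $(|\Delta_i|-\rho)_+^2$. Telescoping gives $\sum_iX_i\le B^2$. By (11) with $\lambda=\Lambda/2$, we have $\sum_i\bar X_i\le2B^2\Lambda$ with the stated probability. Convexity gives $\mathbb E_\pi\mathcal L\le N^{-1}\sum_i\bar X_i$. ∎

**Lemma 10 (Properties of the modulus).**

*(i) $n\,\omega_n(P)$ is nondecreasing in $n$.*

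*(ii) If $P'\le2P$, then $\omega_n(P')\le2\omega_n(P)$.*

*(iii) Let $n$ be a power of $2^{d_x}$. If $P'(J)\le2P(J)+1/n$ for all cells of levels with $n_\ell\ge1$, then $\omega_n(P')\le4\omega_n(P)+2B/\sqrt n$.*

**Proof.** (i) Let $n'\ge n$. Each term of $V_\ell$ shrinks by at most the factor $n/n'$. If $\mu$ is feasible in $S_\ell$ for $n$, then $(n/n')\mu$ is feasible for $n'$.

(ii) Each term of $V_\ell$ grows by at most a factor 4. If $\mu$ is feasible for $P'$, then $\mu/2$ is feasible for $P$.

(iii) The cells with $P'(J)\le2/n$ contribute at most $2B^2/n$ to $V_\ell(P')$ or $S_\ell(P')$. The other cells satisfy $P'(J)\le4P(J)$. As in (ii), they contribute at most $16\,\omega_n(P)^2$. ∎

**Proof of Lemma 3.** The first claim is Lemma 10(iii), used in both directions. By (4), every cell with $\hat P(J)>1/n$ has $P(J)\le3\hat P(J)$.

For the first bound in (5), note that $\mathcal C_\ell$ is a union of level-$\ell$ cells. We split their contribution to $B_\ell^2\sum_JP(J)^2$ into three parts.

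- Cells with $\hat P(J)\le1/n$ have $P(J)\le3/n$ and contribute at most $3B^2/n$.
- The other non-heavy cells have $B_\ell^2\hat P(J)\le R^2/n_\ell$ and contribute at most $9V_\ell(\hat P)$.
- Heavy cells occur only for $\ell=L$. Their total $\hat P$-mass is at most $1/n_L$, so they contribute at most $9S_L(\hat P)$.

For $\ell=0$, the second bound holds because $R/\sqrt n\le W$. For $1\le\ell\le L$, we have $P(\mathcal C_\ell)\le3\hat P(H_{\ell-1})$. The minimality of $L$ gives $1/n_\ell<2^{d_x}\hat P(H_{\ell-1})$. Therefore
$$R^2\Big(\frac{P(\mathcal C_\ell)}{n_\ell}+\frac1{n_\ell^2}\Big)\lesssim\frac{R^2\hat P(H_{\ell-1})}{n_{\ell-1}}\le V_{\ell-1}(\hat P)\le W^2.\qquad∎$$

### B.2 Upper bounds in the data-driven setting

**Proof of Theorem 4.** Take $K_0$ large enough that $\Lambda\ge4D(1+\log_2T)$. The constants hidden in this proof do not depend on $K_0$.

*Step 0: reduction to bounded noise.* Replace $\eta_t$ by $\eta_t\mathbf 1\{t\le T\text{ and }|\eta_i|\le\rho\text{ for all }i\le t\}$. This changes the first $T$ rounds with probability at most $2Te^{-\Lambda}$. The new noise is bounded by $\rho$. By Cauchy–Schwarz, its conditional mean has absolute value at most $R\sqrt{2e^{-\Lambda}}\le R/\sqrt T$.

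We analyze the modified process, continued until all phases with $n\le T$ are complete. The argument excludes $(T\Lambda)^{O(1)}$ events, each of probability at most $2e^{-\Lambda/2}$. For large $K_0$, the total failure probability is at most $\delta$.

Fix a phase with $n\le T$. By (11) with $\lambda=\Lambda/2$, we may assume (4). Since $n_\ell\ge1$ and $2^{-d_x\ell/2}/\sqrt{n_\ell}=1/\sqrt n$, Lemma 3 gives
$$\tau_\ell\Big(\sqrt{\frac{P(\mathcal C_\ell)}{n_\ell}}+\frac1{n_\ell}\Big)\lesssim\sqrt\Lambda\,W\qquad(\ell\le L).\tag{13}$$

*Step 1: every point is accepted.* Consider one repetition, with training distribution $\pi$. Condition on the history up to the end of its learning step, and put $r=f-g$. By Lemma 2, $\|r\|\le B$, and we may assume $\mathbb E_\pi\mathcal L\le2B^2/(n\Lambda^2)$.

An observation violates the test in batch $(\ell,u)$ only if $|r(u,c)|-2\rho>B2^{-d_x\ell/2}$. By Markov's inequality and a union bound, this batch fails with probability at most
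$$n_\ell\Lambda\cdot\frac{2^{d_x\ell}\mathcal L(u)}{B^2}=\frac{n\Lambda\mathcal L(u)}{B^2}.$$
The expected fraction of $U$ that is not accepted is therefore at most
$$\frac{n\Lambda}{B^2|U|}\sum_{x\in U}\sum_{\ell\le L}\sum_{u\in N_\ell(x)}\mathcal L(u)\le\frac{n\Lambda(L+1)D}{B^2}\,\mathbb E_\pi\mathcal L\le\frac{2D(L+1)}\Lambda\le\frac12.$$
Iterating, the probability that all learning steps satisfy Lemma 2 and $U$ is nonempty after $\Lambda$ repetitions is at most $|\mathcal G|2^{-\Lambda}$.

*Step 2: what a passed batch certifies.* Keep the same conditioning and define
$$E_{\ell,u}=\{c:|r(u,c)|>\tau_\ell+\rho\},\qquad\tilde r_{\ell,u}(c)=r(u,c)\mathbf 1\{c\notin E_{\ell,u}\}.$$
A context in $E_{\ell,u}$ makes the batch fail. If $P(E_{\ell,u})>1/n_\ell$, the batch thus passes with probability at most $e^{-\Lambda}$. We may therefore assume that every passed batch satisfies
$$P(E_{\ell,u})\le1/n_\ell.\tag{14}$$

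In any batch, consider the variables $\mathbf 1\{c\in\mathcal C_\ell\}(\tilde r_{\ell,u}(c)+\eta)$. They are bounded by $2\tau_\ell$ and have conditional second moments at most $4\tau_\ell^2P(\mathcal C_\ell)$. Their conditional means are within $R/\sqrt T\le W$ of $\int_{\mathcal C_\ell}\tilde r_{\ell,u}\,dP$.

Apply (12) to these variables with $\lambda=\Lambda$, without conditioning on the outcome of the test. If the batch passes, their average equals $Z_{\ell,u}$. By (13), we may assume that every passed batch satisfies
$$\Big|Z_{\ell,u}-\int_{\mathcal C_\ell}\tilde r_{\ell,u}\,dP\Big|\lesssim\sqrt\Lambda\,W.\tag{15}$$
Since $|g|\le2B$, inequality (12) also gives
$$\Big|\hat G(x)-\int g(x,c)\,dP(c)\Big|\lesssim\frac B{\sqrt n}\qquad(x\in\mathcal A).\tag{16}$$

*Step 3: the bias at an accepted point.* Let $x$ be accepted in this repetition. Write
$$v=r(x,\cdot),\qquad v_\ell=\sum_{u\in N_\ell(x)}\alpha_{\ell,u}(x)\tilde r_{\ell,u},\qquad E_\ell=\bigcup_{u\in N_\ell(x)}E_{\ell,u},\qquad E=\bigcup_{\ell\le L}E_\ell.$$
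Then $|v_\ell|\le2D\tau_\ell$ everywhere, and $P(E_\ell)\le D/n_\ell$ by (14). Outside $E_\ell$ we have $|v-v_\ell|=\epsilon_\ell$, with $\epsilon_\ell$ as in Lemma 1. Since the strata partition $\mathcal C$,
$$\Big|\int v\,dP-\sum_{\ell\le L}\int_{\mathcal C_\ell}v_\ell\,dP\Big|\le\sum_{\ell\le L}\Big(\int_{\mathcal C_\ell}\epsilon_\ell\,dP+\frac{2D^2\tau_\ell}{n_\ell}\Big)+\int_E|v|\,dP.\tag{17}$$
By Lemma 1, (5) and (13), each term of the sum on the right is $\lesssim\sqrt\Lambda W$.

For the last integral, classify $c\in E$ by the smallest $j$ with $c\in E_j$. If $j=0$, use $|v(c)|\le B$. If $j\ge1$, then $c\notin E_{j-1}$, and so $|v(c)|\le\epsilon_{j-1}(c)+2D\tau_{j-1}$. Hence
$$\int_E|v|\,dP\le\frac{DB}n+\sum_{j=1}^L\Big(\int_{E_j}\epsilon_{j-1}\,dP+\frac{2D^2\tau_{j-1}}{n_j}\Big).$$
The vector $\mu_J=P(E_j\cap J)/(D2^{d_x})$, indexed by the cells of level $j-1$, is feasible in $S_{j-1}(P)$. Lemmas 1 and 3 therefore give
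$$\int_{E_j}\epsilon_{j-1}\,dP\lesssim\sqrt{S_{j-1}(P)}\lesssim W.$$
Also, $\tau_{j-1}/n_j=2^{d_x}\tau_{j-1}/n_{j-1}\lesssim\sqrt\Lambda W$ by (13). So (17) is $\lesssim(L+1)\sqrt\Lambda W$.

Together with (15) and (16), this yields $|\hat F(x)-F(x)|\lesssim\Lambda^{3/2}W$. For large $K_0$, the error is at most $\Lambda^2W$.

*Step 4: elimination.* By induction over the phases, a maximizer of $F$ on $\mathcal G$ is never removed. Every survivor has value within $4\Lambda^2W$ of it. Lemma 3 and (9) finish the proof. ∎

**Proof of Theorem 5.** Suppose first that $R>B\sqrt T$. Then $V_0=B^2$ at budget $T$, and the trivial bound $R_T\le2BT$ suffices. Otherwise $V_0=R^2/T$, so $R\sqrt T\le T\omega_T(P)$.

At most $\Lambda$ phases begin within the horizon. Such a phase, with parameter $n$, lasts at most
$$n\Lambda+\Lambda\big(n\Lambda^3+(L+1)Dn\Lambda\big)\le3n\Lambda^4$$
rounds. The first costs at most $6B\Lambda^4$. Each later phase follows a completed one with some parameter $n\le T$. By Theorem 4 and Lemma 10(i), its regret is
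$$\lesssim\Lambda^6\big(n\omega_n(P)+(B+R)\sqrt n\big)\lesssim\Lambda^6\big(T\omega_T(P)+B\sqrt T\big).$$
Summing over the phases gives the claim. ∎

### B.3 Lower bounds

In this subsection the budget is $n=T$.

**Construction.** Fix a level $\ell$ and a vector $a\ge0$ with $\sum_Ja_J^2\le B_\ell^2$. Let $\psi_J$ be translates and dilates of one smooth function with values in $[0,1]$, such that $\psi_J=1$ on $J$ and $\psi_J=0$ outside the concentric cube of twice the side. Put $\varphi=\sum_Ja_J\psi_J$.

Partition $\mathcal X$ into $K=(4\cdot3^{d_c}\cdot2^\ell)^{d_x}$ equal cubes $Q_i$. Let $\chi_i$ be translates and dilates of one smooth nonnegative function with maximum 1, supported in the interior of $Q_i$. For a small constant $\kappa>0$, define
$$f_i(x,c)=\kappa\,\chi_i(x)\varphi(c).$$

The supports of the $\psi_J$ have bounded overlap. Hence $\|f_i\|_{H^j(\mathbb R^d)}^2\lesssim\kappa^22^{\ell(2j-d)}\sum_Ja_J^2$ for $j=0$ and $j=\lceil s\rceil$. Hölder's inequality for the Fourier transform extends this to $j=s$. Since $2s-d=2\nu$, we get $\|f_i\|\le B$ for small $\kappa$.

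On a cell $J'$, the function $\varphi$ is at most the sum of $a_J$ over the at most $3^{d_c}$ cells touching $J'$, including $J'$ itself. Thus $\sup\varphi\lesssim\max_Ja_J$. If $a_J$ is a nondecreasing function of $p_J$, then $p_{J'}a_J^q\le p_Ja_J^q+p_{J'}a_{J'}^q$ for all $J,J'$. In that case, summing over touching pairs gives
$$\|\varphi\|_{L^q(P)}\lesssim\|a\|_{P,q}\qquad(q=1,2).\tag{18}$$

Fix an algorithm and a time $1\le t\le T$. Let $\mathbb P_0$ and $\mathbb P_i$ be the laws of the first $t$ rounds under $f=0$ and $f=f_i$. Let $M_i$ count the queries in $Q_i$ during these rounds, and choose $i$ with $\mathbb E_0M_i\le t/K$.

**Lemma 11.** *If $\mathrm{TV}(\mathbb P_0,\mathbb P_i)\le1/4$, then $\mathbb E[R_T]\ge\frac\kappa8\,t\sum_Jp_Ja_J$ under $f_i$.*

**Proof.** Markov's inequality gives $\mathbb P_0(M_i>t/2)\le2/K\le1/2$, so $\mathbb P_i(M_i\le t/2)\ge1/4$. Under $f_i$, each query outside $Q_i$ has regret $\kappa\int\varphi\,dP\ge\kappa\sum_Jp_Ja_J$. ∎

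**Proof of Theorem 6(i).** We prove the lower bounds $T\sqrt{V_\ell}$ and $T\sqrt{S_\ell}$, up to constants, for each $\ell$.

*The term $V_\ell$.* We may assume $R>0$. Take $t=T$ and
$$a_J=V_\ell^{-1/2}\min\{B_\ell^2p_J,\ R^2/n_\ell\}.$$
Bounding one factor of the squared minimum by either of its arguments gives
$$\sum_Jp_Ja_J=\sqrt{V_\ell},\qquad\sum_Ja_J^2\le B_\ell^2,\qquad\sum_Jp_Ja_J^2\le\frac{R^2}{n_\ell}.\tag{19}$$
By the chain rule, (18) and $T/K\le n_\ell$,
$$\mathrm{KL}(\mathbb P_0\|\mathbb P_i)\le\mathbb E_0[M_i]\,\frac{\kappa^2\|\varphi\|_{L^2(P)}^2}{2R^2}\lesssim\kappa^2.$$
For small $\kappa$, Pinsker's inequality and Lemma 11 give regret $\gtrsim T\sqrt{V_\ell}$.

*The term $S_\ell$.* Order the masses as $p_1\ge p_2\ge\cdots$. Write $m_j=p_1+\dots+p_j$ and $\sigma_j^2=p_1^2+\dots+p_j^2$. We choose $j$ and $t$ such that
$$t\,m_j\le2^{d_x\ell},\qquad tB_\ell\sigma_j\ge\tfrac12T\sqrt{S_\ell}.\tag{20}$$

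If $p_1>1/n_\ell$, then $S_\ell=B_\ell^2/n_\ell^2$. Take $j=1$ and $t=\lfloor2^{d_x\ell}/p_1\rfloor\in[1,T]$. Then $2^{d_x\ell}/2\le tp_1\le2^{d_x\ell}$, which gives (20).

Otherwise, take $t=T$ and the largest $j$ with $m_j\le1/n_\ell$. If $j$ is the number of cells, then $S_\ell=B_\ell^2\sigma_j^2$. If not, then $1/n_\ell<m_{j+1}\le2m_j$, and every feasible $\mu$ satisfies
$$\sum_J\mu_J^2\le\sigma_j^2+p_{j+1}/n_\ell\le\sigma_j^2+2p_{j+1}m_j\le3\sigma_j^2.$$
In both cases (20) holds.

Set $a_J=B_\ell p_J/\sigma_j$ on the $j$ heaviest cells and $a_J=0$ elsewhere. Then $\sum_Ja_J^2=B_\ell^2$ and $\sum_Jp_Ja_J=B_\ell\sigma_j$. The set $\{\varphi>0\}$ meets at most $3^{d_c}j$ cells. Since we selected the heaviest cells, its mass is at most $3^{d_c}m_j$.

Under $\mathbb P_0$, the expected number of rounds that evaluate a point where $f_i\ne0$ is thus at most $(t/K)3^{d_c}m_j\le1/4$. Couple the two runs through the same contexts, noise and internal randomness. They agree until the first such round, so $\mathrm{TV}(\mathbb P_0,\mathbb P_i)\le1/4$. Lemma 11 and (20) give regret $\gtrsim T\sqrt{S_\ell}$. ∎

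**Proof of Theorem 6(ii).** Let $\xi(c)$ be the centered coordinate that attains $\varsigma=\varsigma(P)$. Put
$$\zeta=\tfrac12(\operatorname{sign}\xi-\mathbb E_P\operatorname{sign}\xi),\qquad\varepsilon=\frac1{4\sqrt T},\qquad dP_\pm=(1\pm\varepsilon\zeta)\,dP.$$
Both $P_\pm$ are probability measures between $P/2$ and $2P$, and $\mathbb E_{P_\pm}\xi=\pm\varepsilon\varsigma/2$.

The polynomial $f(x,c)=\kappa B(2x^1-1)\xi(c)$ has norm at most $B$ for small $\kappa$. At every $x$, its regrets under $P_+$ and $P_-$ add up to $\kappa B\varepsilon\varsigma$. Moreover,
$$\mathrm{KL}(P_+\|P_-)\le\chi^2(P_+\|P_-)\le\frac{4\varepsilon^2}{1-\varepsilon}\le\frac1{3T}.$$
The two laws of the whole interaction are therefore within total variation $1/2$. So the two expected regrets add up to at least $T\kappa B\varepsilon\varsigma/2$. ∎

**Proof of Corollary 7.** The lower bound is Theorem 6. For the upper bound, combine Theorem 5 at $\delta=1/T$ with $R_T\le2BT$ and Lemma 10(ii). ∎

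### B.4 Proof of Theorem 9

Write $\beta_\ell=B/\sqrt{n_\ell}$ and $|p|_\ell=(\sum_Jp_J^2)^{1/2}$, with the sum over cells of level $\ell$.

**Observed contexts.** By (19), the level-$\ell$ value of (6) for $q=2$ is at least $\sqrt{V_\ell}$. It is also at most $\sqrt{2V_\ell}$: split the cells according to which argument attains the minimum in $V_\ell$, and apply Cauchy–Schwarz to each part with the corresponding constraint.

Since $B_\ell\le R$ and $\mu_J^2\le p_J\min\{p_J,1/n_\ell\}$, we have $S_\ell\le V_\ell$. Also $V_0=B^2/T$ at budget $T$. Thus $T\omega_T(P)\asymp T\omega_T^{(2)}(P)\ge B\sqrt T$, and Theorems 5 and 6(i) apply.

**Lower bounds for $q=1,\infty$.** Use the construction of B.3 with $t=T$ and a maximizer $a$ of (6) at level $\ell$. By the chain rule, Pinsker's inequality and Lemma 11, it suffices to show that each query in $Q_i$ contributes $\lesssim\kappa^2/n_\ell$ to $\mathrm{KL}(\mathbb P_0\|\mathbb P_i)$.

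For $q=\infty$, the contribution is at most $\kappa^2\sup\varphi^2/(2B^2)\lesssim\kappa^2/n_\ell$.

For $q=1$, the value of (6) at level $\ell$ is $\min\{B_\ell|p|_\ell,\beta_\ell\}$. It is attained by a multiple of $p$, so (18) applies. Put $v=f_i(x,\cdot)/B$, which takes values in $[0,1]$. The likelihood ratio of the observation $z=y/B$ is
$$\Gamma(z)=\int e^{zv-v^2/2}\,dP.$$
With $w=|z|+1/2$, we have $\Gamma\ge e^{-w}$ and $|\Gamma-1|\le we^w\int v\,dP$. Bounding the divergence by the $\chi^2$-divergence, the contribution is at most
$$\mathbb E_{z\sim\mathcal N(0,1)}\frac{(\Gamma-1)^2}\Gamma\lesssim\Big(\int v\,dP\Big)^2\lesssim\frac{\kappa^2}{n_\ell}.$$

**Upper bounds for $q=1,\infty$.** Let $n$ be a power of $2^{d_x}$ and write $\omega=\omega_n^{(q)}(P)$. We construct an estimator that uses at most $n\Lambda^2$ queries in $\mathcal A$ and has error $\lesssim\Lambda\omega$ on $\mathcal A$. Rescaling $a$ in (6) shows that $\sqrt n\,\omega_n^{(q)}$ is nondecreasing. Elimination with width $\Lambda^2\omega$ then gives the result, as in B.2.

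In both settings, the mean of a batch of $n_\ell\Lambda$ observations deviates from its expectation by $\lesssim\beta_\ell$, with probability at least $1-2e^{-\Lambda}$. Also $\omega\ge\beta_0$, by considering level 0.

*Hidden contexts.* Let $L$ be the first level with $B_L|p|_L\le\beta_L$, so that $n_L\ge1$. If $L\ge1$, the value of (6) at level $L-1$ is $\beta_{L-1}$. Hence $\beta_L\lesssim\omega$ in all cases. Query each level-$L$ node $n_L\Lambda$ times, and combine the batch means with the weights $\alpha_{L,u}(x)$. By Lemma 1, the error is $\lesssim B_L|p|_L+\beta_L\lesssim\omega$.

*Chosen contexts.* Let $L$ be the level with $n_L=1$. For each $\ell\le L$, we find a union $H_\ell$ of level-$\ell$ cells with
$$\beta_\ell P(H_\ell)\le\omega,\qquad B_\ell^2\sum_{J\not\subset H_\ell}p_J^2\le\omega^2.\tag{21}$$
At level $L$, the vector $B_Lp/|p|_L$ is feasible in (6), so $H_L=\emptyset$ works.

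For $\ell<L$, consider $a_J=\min\{\beta_\ell,\lambda p_J\}$. If $\sum_Ja_J^2\le B_\ell^2$ for all $\lambda>0$, then $\omega\ge\beta_\ell$ and $H_\ell=\mathcal C$ works. Otherwise choose $\lambda$ with $\sum_Ja_J^2=B_\ell^2$, and let $H_\ell$ consist of the cells with $\lambda p_J>\beta_\ell$. Then
$$\beta_\ell P(H_\ell)+\lambda\sum_{J\not\subset H_\ell}p_J^2=\sum_Jp_Ja_J\le\omega,\qquad B_\ell^2\le\lambda\sum_Jp_Ja_J\le\lambda\omega,$$
and (21) follows.

The sets $\mathcal C_\ell=(H_{-1}\cap\dots\cap H_{\ell-1})\setminus H_\ell$, with $H_{-1}=\mathcal C$, partition $\mathcal C$. For each $\ell$ with $P(\mathcal C_\ell)>0$, query each level-$\ell$ node $n_\ell\Lambda$ times, drawing the contexts from $P(\cdot\mid\mathcal C_\ell)$. With batch means $\bar y_{\ell,u}$, put
$$\hat F(x)=\sum_\ell P(\mathcal C_\ell)\sum_{u\in N_\ell(x)}\alpha_{\ell,u}(x)\,\bar y_{\ell,u}.$$
By Lemma 1 and (21), the bias at each level is $\lesssim\omega$. The random error at level $\ell$ is $\lesssim\beta_\ell P(\mathcal C_\ell)$. This is $\lesssim\omega$ by (21) at level $\ell-1$, or by $\beta_0\le\omega$ when $\ell=0$. Summing over at most $\Lambda$ levels completes the proof. ∎

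### B.5 Evaluation of the modulus

Here $B=1$, $n=T$ and $h=2^{-\ell}$. Constants may also depend on $K_P$, $P_0$ and $\theta$.

**Proof of Corollary 8.** The cells of mass below $h^m/(2K_P)$ carry at most half of the total mass. The others have mass $\asymp h^m$. Therefore
$$V_\ell\asymp\min\Big\{h^{2\bar\nu},\frac{R^2}{Th^{d_x}}\Big\},\qquad\sup_\ell V_\ell\asymp\Big(\frac{R^2}T\Big)^{\frac{2\bar\nu}{2\bar\nu+d_x}}.$$
Next,
$$S_\ell\lesssim h^{2\bar\nu}\min\{1,(Th^{d_x})^{-1}\}\le\max\{T^{-1},T^{-2\bar\nu/d_x}\}.$$
At the first level with $n_\ell\le1$, we have $S_\ell=h^{2\nu}\sum_Jp_J^2\asymp T^{-2\bar\nu/d_x}$. Substituting these estimates in Corollary 7 gives the claim. ∎

**Derivation of (7).** Since $R=B$, we have $S_\ell\le V_\ell$. Each summand of $V_\ell$ is increasing in $p_J$ and grows at most fourfold when $p_J$ doubles. So $V_\ell$ is comparable to the sum of its values on the two components of $P$:
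$$V_\ell\asymp\min\Big\{h^{2\bar\nu},\frac1{Th^{d_x}}\Big\}+\min\Big\{\varepsilon^2h^{2\nu},\frac\varepsilon{Th^{d_x}}\Big\}.$$
If $\varepsilon T\ge1$, the supremum of the second term is of order $\varepsilon^2(\varepsilon T)^{-2\nu/(2\nu+d_x)}$. Otherwise it is at most $T^{-2}$ and is negligible. Corollary 7 gives (7).

**Derivation of (8).** Split $[0,1]$ into the blocks $[b,2b)$ for $b=h,2h,\dots,1/2$, and the block $[0,h)$, to which we assign $b=h$. A block has $\asymp b/h$ cells, each of mass $\asymp hb^{\theta-1}$. The maximum in (6) over vectors supported on one block is of order
$$\min\big\{h^{\nu+1/2}b^{\theta-1/2},\ b^{\theta(1-1/q)}(Th^{d_x})^{-1/2}\big\}.\tag{22}$$
The upper bound follows from the Cauchy–Schwarz and Hölder inequalities, and a constant vector gives the lower bound.

The value at level $\ell$ lies between the maximum and the sum of its $\ell+1$ block values. It is also at most $h^\nu$, so only levels $\ell\lesssim\log T$ matter. Up to a logarithm, it therefore suffices to maximize (22) over $0<h\le b\le1$.

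For fixed $b$, the two arguments of (22) meet where $h^{\nu+(1+d_x)/2}=T^{-1/2}b^{1/2-\theta/q}$. This point satisfies $h\le b$ exactly when
$$b\ge b_0:=T^{-1/(2\nu+d_x+2\theta/q)}.$$
For $b<b_0$, (22) is at most $b_0^{\nu+\theta}$. On $[b_0,1]$, the value at the meeting point is a multiple of a power of $b$, so it is largest at an endpoint. The endpoint values are $b_0^{\nu+\theta}$ and $T^{-(\nu+1/2)/(2\nu+d_x+1)}$. Theorem 9 now gives (8).
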